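# Approximating Shifted Combinatorial Optimization Optimally by Lattice Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study shifted combinatorial optimization. The task is to choose $l$ members of an independence system, given by a linear optimization oracle, when each element pays an arbitrary function of the number of times it is chosen. The best known approximation ratio is about $0.11/\ln l$, and it has been unknown whether a constant is possible. We prove that a variant of the lattice greedy method of Zhang, Qian and Tang achieves $1/(H_l+1)$, where $H_l$ is the harmonic number, and that beating $1/H_l$ takes exponentially many oracle calls. We also characterize the exact optimal ratio for every $l$ and every finite family of monotone profit functions. For arbitrary profits and $l=2,3,4,5$, it is $3/5$, $19/39$, $25/58$ and $573/1445$. The leading constant is optimal even for explicitly listed systems, unless NP has quasi-polynomial time algorithms.

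## 1 Introduction

Classical combinatorial optimization asks for one feasible set of maximum weight. Congestion, partitioning and budget allocation problems instead ask for $l$ feasible sets, and the profit of an element depends on how many of them contain it. This is *shifted combinatorial optimization* (SCO) (Kaibel et al., 2015; Levin & Onn, 2016; Gajarský et al., 2017). A basic question is how well SCO can be approximated when the classical problem can be solved.

The answer is known when profits have diminishing returns. For independence systems with a linear optimization oracle, Koutecký et al. (2017) obtained the ratio $1-(1-1/l)^l\ge 1-1/e$. The constant is optimal because maximum coverage is a special case (Feige, 1998). Barman et al. (2021) found tight ratios for individual concave coverage functions. For convex profits, one oracle call gives an exact solution (Gajarský et al., 2017).

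Many profits are neither concave nor convex. For example, a customer may respond only after being reached a given number of times. For arbitrary profits, Koutecký et al. (2017) proved the ratio
$$\frac{1-(1-1/l)^l}{4\lceil\log_2 l\rceil+8},$$
and the ratios $3/5$, $19/42$ and $2625/6692$ for $l=2,3,4$. The case of listed sets and threshold profits is the target-side budget allocation model of Alon et al. (2012) without capacities, for which we recall a logarithmic guarantee as well. We know of no later improvement, and of no result that excludes a constant ratio.

In this paper, we settle the approximability of SCO. We start from the work of Zhang et al. (2018) on derivative-free continuous optimization. They replace a polytope by the lattice of sums of $l$ scaled vertices, and search it greedily. Without diminishing returns, their algorithm LDGM-G adds several copies of a vertex at once, and its analysis requires orthogonal vertices. Up to scaling, the feasible solutions of SCO form exactly such a lattice. We show that for 0/1 vertices, dropping orthogonality costs one harmonic number, and that no efficient algorithm avoids this cost. We prove the following.

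- A budget-aware variant of LDGM-G achieves $1/(H_l+1)$ with $O(l^2)$ oracle calls.
- The optimal ratio with polynomially many calls is the value $\rho_l$ of an explicit game on the partitions of $l$. It satisfies $1/(H_l+1)\le\rho_l\le 1/H_l$, and we compute it for $l\le5$.
- For explicitly listed systems, every constant ratio is NP-hard. The ratio $1/(\ln l-(\ln l)^\epsilon)$ is impossible unless $\mathrm{NP}\subseteq\mathrm{QP}$, where QP denotes deterministic quasi-polynomial time.

Section 2 defines the problem. Section 3 gives the algorithms, Section 4 gives the matching hardness results, and Section 5 concludes. Full proofs follow in the supplementary material.

## 2 Shifted Combinatorial Optimization

**Notation.** We write $[n]=\{1,\dots,n\}$, $H_l=\sum_{r=1}^l 1/r$ and $\mathcal X=\{0,\dots,l\}^n$. Inequalities between vectors and the maximum $x\vee y$ are coordinate-wise. The unit vectors are $\chi_1,\dots,\chi_n$. For $T\subseteq[n]$, the vector $z_T$ agrees with $z$ on $T$ and is zero elsewhere.

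An *independence system* is a nonempty down-closed set $E\subseteq\{0,1\}^n$. We put $\mathcal P=conv(E)$. A *linear oracle* receives $w\in\mathbb Q^n$ and returns some maximizer of $\langle w,e\rangle$ over $e\in E$.

**Definition 1 (SCO).** The input is a linear oracle for an independence system $E$, and tables of functions $f_i:\{0,\dots,l\}\to\mathbb Q$ with $f_i(0)=0$. The goal is to choose $e_1,\dots,e_l\in E$, with repetition allowed, to maximize
$$f(e_1+\dots+e_l),\qquad\text{where } f(x)=\sum_{i=1}^n f_i(x_i).$$

The optimal value is OPT. An algorithm has ratio $\rho$ if, for every instance and every valid oracle, it always returns a feasible solution, of expected value at least $\rho\cdot\mathrm{OPT}$.

**Remark 1** (Koutecký et al., 2017). We may assume that each $f_i$ is nondecreasing. Replace $f_i(t)$ by $\max_{s\le t}f_i(s)$. Any solution can then realize its new value under the old profits by deleting elements from some of its sets. We assume this from now on.

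Our first algorithm also handles non-separable objectives, through the following parameter.

**Definition 2 (Submodularity Ratio; Zhang et al., 2018).** For monotone $f:\mathcal X\to\mathbb R$, let $\alpha$ be the largest number in $[0,1]$ such that
$$f(x+k\chi_i)-f(x)\ge\alpha\,\big(f(y+k\chi_i)-f(y)\big)$$
whenever $x\le y$, $x_i=y_i$, $k\ge0$ and all four points lie in the domain.

The same definition applies on $[0,1]^n$. Submodular functions, and in particular separable ones, have $\alpha=1$.

We also consider restricted profits. Let $\Phi$ be a finite family of nondecreasing functions $\varphi:\{0,\dots,l\}\to\mathbb Q$ with $\varphi(0)=0<\varphi(l)$. In $\mathrm{SCO}(\Phi)$, each profit is given as $f_i=\sum_{\varphi\in\Phi}c_{i\varphi}\varphi$ with $c_{i\varphi}\ge0$. The general problem corresponds to the *threshold functions* $\varphi_r(t)=\mathbb 1[t\ge r]$, $r\in[l]$, because $f_i=\sum_r(f_i(r)-f_i(r-1))\varphi_r$.

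## 3 The Proposed Approach

Algorithm 1 presents the Budget-aware Lattice Greedy method (BLG). It follows LDGM-G, which in turn uses the generalized greedy rule of Alon et al. (2012). Each iteration adds the block of copies of one vertex with the best gain per copy. The result is finally compared with $l$ copies of the best single vertex. The one change is in line 3, which considers only blocks that fit the remaining budget.

> **Algorithm 1: BLG**
>
> **Input:** a monotone $f:\mathcal X\to\mathbb R$ and a nonempty $E\subseteq\{0,1\}^n$
>
> **Output:** a sum of $l$ members of $E$, with its summands
>
> 1. $x_0:=0$, $t:=0$, and $\hat e:=\arg\max_{e\in E}f(le)$
> 2. **while** $t<l$ **do**
> 3. &emsp; $(e^*,k):=\arg\max_{e\in E,\ j\in[l-t]}\ \big(f(x_t+je)-f(x_t)\big)/j$
> 4. &emsp; $x_{t+k}:=x_t+ke^*$ and $t:=t+k$
> 5. **return** the better of $x_l$ and $l\hat e$

In SCO, the gain $f(x+je)-f(x)=\sum_i e_i\,(f_i(x_i+j)-f_i(x_i))$ is linear in $e$. Hence BLG runs in polynomial time with at most $1+l(l+1)/2$ oracle calls.

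### 3.1 Approximation Guarantee

**Theorem 1.** *Let $f$ be monotone, with $f(0)=0$ and submodularity ratio $\alpha>0$. Let $z\in\mathcal X$ satisfy $z\le\kappa l p$ for some $p\in\mathcal P$ and $\kappa\ge1$. The output $x$ of BLG satisfies*
$$f(x)\ge\frac{\alpha}{\alpha+\kappa H_l}\,f(z).$$
*In particular, BLG has ratio $1/(H_l+1)$ for SCO.*

The proof rests on two lemmas. Let $y=x_l$, and define
$$a_i=f(y\vee z_{[i]})-f(y\vee z_{[i-1]}),\qquad G_j=\frac1l\sum_{i:\,z_i\le j}a_iz_i,\qquad \gamma_b=\max_{j\in[b]}\frac{G_j}{j}.$$
The numbers $a_i\ge0$ divide the value that $y$ still misses among the coordinates. Lemma 1 says that some block of size $j$ gains a fixed fraction of $G_j$. Lemma 2 bounds the missing value by these gains.

**Lemma 1.** *For every $x\in\mathcal X$ with $x\le y$ and every $j\in[l]$, some $e\in E$ satisfies $f(x\vee je)-f(x)\ge(\alpha/\kappa)G_j$.*

**Lemma 2.** $\ \sum_i a_i\le G_l+(H_l-1)\sum_{b=1}^l\gamma_b$.

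With $b$ units of budget left, BLG gains at least $(\alpha/\kappa)\gamma_b$ per unit. So the greedy solution pays for the sum in Lemma 2, and $l\hat e$ pays for $G_l$.

We next give a slower algorithm whose ratio is exactly optimal. It fixes the block sizes in advance. For $\varphi\in\Phi$ and $t\in[0,l]$, the least concave majorant of $\varphi$ is
$$\hat\varphi(t)=\max\big\{\mathbb E\varphi(K): K\text{ is a random member of }\{0,\dots,l\},\ \mathbb EK=t\big\}.$$

**Definition 3 (Partition Ratio).** Let $\lambda=(\lambda_1\ge\dots\ge\lambda_k)$ be a partition of $l$, and let $B_1,\dots,B_k$ be independent Bernoulli variables of mean $p\in(0,1]$. Put
$$Q_\lambda(\varphi,p)=\frac{\mathbb E\,\varphi(\sum_j\lambda_jB_j)}{\hat\varphi(lp)}\in[0,1],\qquad \rho(\Phi)=\max_\mu\ \inf_{\varphi\in\Phi,\ p\in(0,1]}\ \mathbb E_{\lambda\sim\mu}Q_\lambda(\varphi,p),$$
where $\mu$ ranges over distributions on the partitions of $l$. For the threshold functions, we write $\rho_l$.

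The maximum exists by upper semicontinuity. For $p^1,\dots,p^k\in[0,1]^n$, let
$$F_\lambda(p^1,\dots,p^k)=\sum_i\mathbb E f_i\Big(\sum_j\lambda_jB_{ij}\Big),$$
where the $B_{ij}$ are independent Bernoulli variables of means $p^j_i$.

> **Algorithm 2: Lattice Partition Rounding (LPR)**
>
> **Input:** an instance of $\mathrm{SCO}(\Phi)$
>
> **Output:** a sum of $l$ members of $E$, with its summands
>
> 1. $p:=\arg\max_{p\in\mathcal P}\sum_{i,\varphi}c_{i\varphi}\hat\varphi(lp_i)$
> 2. **for** each partition $\lambda=(\lambda_1,\dots,\lambda_k)$ of $l$ **do**
> 3. &emsp; **for** $j=1,\dots,k$: $\ e_j:=\arg\max_{e\in E}F_\lambda(e_1,\dots,e_{j-1},e,p,\dots,p)$
> 4. &emsp; $x^\lambda:=\sum_j\lambda_je_j$
> 5. **return** the best $x^\lambda$

**Theorem 2.** *LPR is deterministic and has ratio $\rho(\Phi)$ for $\mathrm{SCO}(\Phi)$. Its running time, including oracle calls, is $2^{O(\sqrt l)}$ times a polynomial in the input size.*

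For $\lambda=(1,\dots,1)$, this is the relax-and-round scheme familiar from concave coverage (Barman et al., 2021). The quantity $Q_\lambda$ is a form of the correlation gap (Agrawal et al., 2010). The additional step is to optimize over block sizes.

### 3.2 Discussion

Continuous submodular maximization without diminishing returns was treated for orthogonal vertices by Zhang et al. (2018), and for one linear constraint by Feldman & Karbasi (2020). Theorem 1 covers every 0/1 polytope with listed vertices, with no Lipschitz condition and no additive error.

**Corollary 1.** *Let $F:[0,1]^n\to\mathbb R$ be monotone, with $F(0)=0$ and submodularity ratio $\alpha>0$. For a listed set $E\subseteq\{0,1\}^n$, the ratio $\alpha/(\alpha+2H_n)$ for maximizing $F$ over $conv(E)$ is achieved with $O(n^2|E|)$ function values.*

Theorem 5(c) shows that the order $1/\log n$ is optimal already for $\alpha=1$.

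## 4 Analysis of Optimality

We first give an unconditional bound in the model of Definition 1. We then show that the logarithmic loss remains when the whole instance is visible.

### 4.1 Oracle Setting

**Theorem 3.** *Fix $l$, $\Phi$ and $\epsilon>0$. Every randomized algorithm with ratio $\rho(\Phi)+3\epsilon$ for $\mathrm{SCO}(\Phi)$ makes $2^{\Omega(n)}$ oracle calls in the worst case.*

We hide $l$ correlated vectors among exponentially many independent *decoys* with the same individual distribution. A linear oracle compares vectors one at a time, so it almost never returns a hidden one. Bruggmann & Zenklusen (2017) also hide solutions from a linear oracle. Turning a gap into a matching query bound follows the spirit of Vondrák (2013).

**Lemma 3.** *Fix $l$, $\Phi$ and $\epsilon>0$. There are constants $W,c'>0$ such that, for all large $n$, one can choose an objective $f\le W$ of $\mathrm{SCO}(\Phi)$, a distribution $\mathcal D$ on $\{0,1\}^n$ and a list of decoys with the following properties.*

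1. *Every sum of $l$ decoys, with repetition allowed, has value at most $\rho(\Phi)+2\epsilon$.*
2. *Every open halfspace containing no decoy has $\mathcal D$-probability at most $e^{-c'n}$.*
3. *There are jointly distributed $o_1,\dots,o_l$, each with law $\mathcal D$, such that $\mathbb Ef(\sum_jo_j)=1$.*

By Theorems 2 and 3, $\rho_l$ is the exact approximation threshold of SCO for each $l$. We now evaluate it.

**Theorem 4.** *For all $l$,*
$$\frac1{H_l+1}\le\rho_l\le\frac1{H_l}.$$
*Moreover, $\rho_2=3/5$, $\rho_3=19/39$, $\rho_4=25/58$ and $\rho_5=573/1445$.*

Thus the ratio of Koutecký et al. (2017) is optimal for $l=2$, and their ratios for $l=3,4$ are not. For fixed $\epsilon>0$, the ratio $(1-\epsilon)\rho_l$ is attainable in polynomial time even when $l$ is part of the input: use BLG if $H_l+1\ge1/\epsilon$, and LPR for the finitely many other $l$.

### 4.2 Explicit Setting

Call an instance *explicit* if $E$ is the down-closure of a given list of *generators*. Its linear oracle can be implemented by scanning the list.

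**Theorem 5.** *The following hold even when each profit is a multiple of one threshold function.*

*(a) Unless $\mathrm P=\mathrm{NP}$, explicit SCO has no polynomial-time algorithm with a constant ratio.*

*(b) Fix $\epsilon\in(0,1)$. Unless $\mathrm{NP}\subseteq\mathrm{QP}$, explicit SCO has no polynomial-time algorithm with ratio $1/(\ln l-(\ln l)^\epsilon)$ for all large $l$.*

*(c) Unless $\mathrm{NP}\subseteq\mathrm{QP}$, the problem in Corollary 1 with $\alpha=1$ has no polynomial-time algorithm with ratio $6/\ln n$ for all large $n$.*

We reduce from *label cover*. An instance $\mathcal G$ consists of a simple biregular bipartite graph on $U\cup V$ with degrees $d_U,d_V$, an alphabet $\Sigma$, and a map $\pi_{uv}:\Sigma\to\Sigma$ for each edge. Its value is the largest fraction of edges satisfying $\pi_{uv}(A(u))=A(v)$ under a labeling $A$. We distribute its vertices among $l$ indices using the following object.

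**Definition 4 (Spreading Map).** Let $M\ge1$. A map $h:[l]\times[D]\to U$ is *$(M,\eta)$-spreading* if the following holds for every $Z\in[0,M]^l$ with $\sum_wZ_w\le l$. The loads $Z_s(u)=\sum_{w:\,h(w,s)=u}Z_w$ satisfy
$$\sum_{s\in[D]}\sum_{u\in U}\max\{Z_s(u)-l/|U|,\,0\}\le\eta lD.$$

**Lemma 4.** *Let $R\ge1$ be an integer, let $0<\theta\le\min\{1/4,1/H_R\}$ be rational, and put $\eta=\theta^3$. Suppose that $h$ is $(|\Sigma|R,\eta)$-spreading and $2R|U|\le\eta l$. From $\mathcal G$ and $h$, one can construct an explicit instance with threshold profits, $l|\Sigma|^D$ generators and at most $D|V||\Sigma|Rl^3$ coordinates, in time polynomial in these numbers and the input size, such that:*

1. *If $\mathcal G$ has value $1$, then $\mathrm{OPT}\ge(1-\eta)H_R$.*
2. *If $\mathcal G$ has value at most $\eta^2$, then every nonnegative real combination of generators with total coefficient at most $l$ has value at most $1+70\theta$.*

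The instance has one layer for each threshold $r\le R$. A consistent labeling earns about $1/r$ from every layer at once. Without consistency, a threshold is essentially reached only by repeated use of a single index. Then $j$ repetitions earn $1/l$ from each layer $r\le j$, so the total is about $1$.

Layers at different scales also appear in the hardness of unique coverage (Demaine et al., 2008). Spreading maps are strong extractors, and their composition with PCPs follows Zuckerman (2007) and Moshkovitz (2014). Bhangale et al. (2015) showed that extractors alone do not fortify a game. We do not need fortification, because we bound the contribution of overloaded vertices linearly.

## 5 Conclusion

Greedy search on the vertex lattice is asymptotically optimal for SCO, including the leading constant. In the oracle model, its approximation factor $H_l+1$ is within an additive $1$ of the best possible, and the partition game gives the exact ratio. Two refinements are not proved here: a closed form for $\rho_l$ when $l\ge6$, and Theorem 5(b) under the weaker assumption $\mathrm P\ne\mathrm{NP}$.

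## References

- Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. Correlation robust stochastic optimization. *SODA*, 2010.
- Alon, N., Gamzu, I., and Tennenholtz, M. Optimizing budget allocation among channels and influencers. *WWW*, 2012.
- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- Barman, S., Fawzi, O., and Fermé, P. Tight approximation guarantees for concave coverage problems. *STACS*, 2021.
- Bhangale, A., Saptharishi, R., Varma, G., and Venkat, R. On fortification of projection games. arXiv:1504.05556, 2015.
- Bruggmann, S. and Zenklusen, R. Submodular maximization through the lens of linear programming. arXiv:1711.11316, 2017.
- Demaine, E., Feige, U., Hajiaghayi, M., and Salavatipour, M. Combination can be hard: Approximability of the unique coverage problem. *SIAM J. Comput.*, 2008.
- Feige, U. A threshold of $\ln n$ for approximating set cover. *JACM*, 1998.
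- Feldman, M. and Karbasi, A. Continuous submodular maximization: Beyond DR-submodularity. arXiv:2006.11726, 2020.
- Gajarský, J., Hliněný, P., Koutecký, M., and Onn, S. Parameterized shifted combinatorial optimization. arXiv:1702.06844, 2017.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *JACM*, 2009.
- Haussler, D. and Welzl, E. $\epsilon$-nets and simplex range queries. *Discrete Comput. Geom.*, 1987.
- Kaibel, V., Onn, S., and Sarrabezolles, P. The unimodular intersection problem. *Oper. Res. Lett.*, 2015.
- Koutecký, M., Levin, A., Meesum, S. M., and Onn, S. Approximate shifted combinatorial optimization. arXiv:1706.02075, 2017.
- Levin, A. and Onn, S. Shifted matroid optimization. *Oper. Res. Lett.*, 2016.
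- Moshkovitz, D. Parallel repetition from fortification. *FOCS*, 2014.
- Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Vondrák, J. Symmetry and approximability of submodular maximization problems. *SIAM J. Comput.*, 2013.
- Zhang, Y., Qian, C., and Tang, K. Maximizing monotone DR-submodular continuous functions by derivative-free optimization. arXiv:1810.06833, 2018.
- Zuckerman, D. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. *Theory of Computing*, 2007.

# Supplementary Material

## 1 Detailed Proofs in Section 3

### 1.1 Detailed Proofs in Section 3.1

**Proof of Lemma 1.** We first show that, for $x'\le y'$ in $\mathcal X$ and $t\in\{0,\dots,l\}$,
$$f(x'\vee t\chi_i)-f(x')\ge\alpha\big(f(y'\vee t\chi_i)-f(y')\big).\tag{1}$$
If $t\le y'_i$, the right side is zero and monotonicity suffices. Otherwise put $x''=x'\vee y'_i\chi_i$. Then $x'\le x''\le y'$ and $x''_i=y'_i$. Apply Definition 2 to $x'',y'$ with $k=t-y'_i$, and use $f(x')\le f(x'')$.

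For $e\in E$, let $T=\{i:e_i=1,\ z_i\le j\}$, so that $je\ge z_T$. Raise the coordinates in $T$ in increasing order. At coordinate $i$, apply (1) with $x'=x\vee z_{T\cap[i-1]}$, $y'=y\vee z_{[i-1]}$ and $t=z_i$. This gives
$$f(x\vee je)-f(x)\ge f(x\vee z_T)-f(x)\ge\alpha\sum_{i:\,z_i\le j}a_ie_i.$$
Now draw $e$ from a distribution on $E$ with mean $p$. Since $p_i\ge z_i/(\kappa l)$, the right side has expectation at least $(\alpha/\kappa)G_j$. $\square$

**Proof of Lemma 2.** For $r\in[l]$, telescoping gives
$$\frac rl\Big(1+\sum_{j=r}^{l-1}\frac{l}{j(j+1)}\Big)=1.$$
Also $a_i=0$ whenever $z_i=0$. Using the identity with $r=z_i$, we get
$$\sum_ia_i=G_l+\sum_{j=1}^{l-1}\frac{l}{j(j+1)}G_j\le G_l+\sum_{j=1}^{l}u_j\gamma_j,$$
where $u_j=l/(j+1)$ for $j<l$ and $u_l=0$. The sequence $u$ is nonincreasing with average $H_l-1$, and $\gamma$ is nondecreasing. Chebyshev's sum inequality yields $\sum_ju_j\gamma_j\le(H_l-1)\sum_j\gamma_j$. $\square$

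**Proof of Theorem 1.** Consider an iteration with remaining budget $b=l-t$. We have $x_t\le y$, and all entries of $x_t$ are at most $t$. For $j\le b$, the point $x_t+je$ therefore lies in $\mathcal X$, and it dominates $x_t\vee je$.

By Lemma 1, the maximum in line 3 is at least $(\alpha/\kappa)\gamma_b$. If the chosen block has size $k$, the iteration gains at least
$$\frac\alpha\kappa\,k\gamma_b\ge\frac\alpha\kappa(\gamma_b+\gamma_{b-1}+\dots+\gamma_{b-k+1}).$$
Summing over the iterations gives $f(y)\ge(\alpha/\kappa)\sum_{b=1}^l\gamma_b$. Lemma 1 at the origin with $j=l$ gives $f(l\hat e)\ge(\alpha/\kappa)G_l$. By Lemma 2, the output $x$ satisfies
$$f(z)\le f(y\vee z)=f(y)+\sum_ia_i\le f(y)+\frac\kappa\alpha\big(f(l\hat e)+(H_l-1)f(y)\big)\le\Big(1+\frac{\kappa H_l}\alpha\Big)f(x).$$
For SCO, take $z$ to be an optimal sum, $p=z/l$ and $\alpha=\kappa=1$. $\square$

**Proof of Theorem 2.** For rational polytopes of known encoding complexity, linear optimization and separation are equivalent in oracle-polynomial time (Grötschel et al., 1988). Hence we can separate over $\mathcal P$. Each $\hat\varphi$ is the minimum of at most $l$ affine functions, so line 1 is a linear program that can be solved in oracle-polynomial time. Its value is at least OPT, because $\hat\varphi\ge\varphi$.

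The function $F_\lambda$ is affine in each vector argument, and the coefficients can be computed by convolution. So each maximization in line 3 is one oracle call. There are $2^{O(\sqrt l)}$ partitions, which gives the running time.

Since $p\in conv(E)$, replacing an argument $p$ by a maximizer over $E$ does not decrease $F_\lambda$. Hence $f(x^\lambda)\ge F_\lambda(p,\dots,p)$. For an optimal $\mu$ in Definition 3,
$$\max_\lambda f(x^\lambda)\ge\sum_{i:\,p_i>0}\sum_\varphi c_{i\varphi}\,\hat\varphi(lp_i)\,\mathbb E_{\lambda\sim\mu}Q_\lambda(\varphi,p_i)\ge\rho(\Phi)\cdot\mathrm{OPT}.\qquad\square$$

### 1.2 Detailed Proofs in Section 3.2

**Proof of Corollary 1.** Run BLG with $l=n$ on $f(x)=F(x/n)$, and divide its output by $n$. Let $x^*\in conv(E)$ be arbitrary, and put $z=\lceil nx^*\rceil$.

For each $i$, choose a member of $E$ with the largest $i$-th entry. Let $u$ be the average of these $n$ vectors. If $x^*_i>0$ then $nu_i\ge1$, and otherwise $z_i=0$. Hence $z\le2n\cdot(x^*+u)/2$. Apply Theorem 1 with $\kappa=2$, and use $f(z)\ge F(x^*)$. $\square$

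## 2 Detailed Proofs in Section 4

### 2.1 Detailed Proofs in Section 4.1

**Proof of Lemma 3.** Write $\rho=\rho(\Phi)$. The vectors $(Q_\lambda(\varphi,p))_\lambda$ lie in a finite-dimensional cube and depend continuously on $p$. Choose finitely many *types* $(\varphi^\tau,p_\tau)$, $\tau\in[m]$, with rational $p_\tau$, whose vectors approximate all the others within $\epsilon$ in the maximum norm.

The game restricted to these types has rational payoffs and value at most $\rho+\epsilon$. By the minimax theorem, some rational distribution $\nu$ on $[m]$ satisfies
$$\sum_\tau\nu_\tau Q_\lambda(\varphi^\tau,p_\tau)\le\rho+\epsilon\quad\text{for every partition }\lambda.\tag{2}$$

We may assume $n=mN$, padding with coordinates that are always zero otherwise. Create $N$ coordinates of each type $\tau$, with profit
$$f_i=\frac{\nu_\tau}{N\,\hat\varphi^\tau(lp_\tau)}\,\varphi^\tau.$$
The maximum value $W=f(l,\dots,l)$ does not depend on $N$, and $0\le f_i\le W/N$. Under $\mathcal D$, let the coordinates be independent Bernoulli variables, of mean $p_\tau$ for type $\tau$. Put $c=2\epsilon^2/(mW)^2$, and draw $M=\lfloor e^{cn/(2l)}\rfloor$ independent decoys from $\mathcal D$.

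*Property 1.* Fix a multiset of $l$ decoy indices. Its multiplicities form a partition $\lambda$, and its value is a sum of $n$ independent terms. By (2), the mean is at most $\rho+\epsilon$. By Hoeffding's inequality, the value exceeds $\rho+2\epsilon$ with probability at most $e^{-cn}$. There are at most $M^l$ multisets, so the property fails with probability at most $e^{-cn/2}$.

*Property 2.* We use the standard net argument (Haussler & Welzl, 1987). Open halfspaces have VC dimension $n+1$. By the Sauer–Shelah lemma, they cut out at most $2^{(n+1)^2}$ subsets of $\{0,1\}^n$. A subset of probability greater than $(n+1)^2/M$ misses all decoys with probability at most $e^{-(n+1)^2}$. So for $c'=c/(4l)$ and large $n$, the property fails with probability at most $(2/e)^{(n+1)^2}$. We fix decoys that have both properties.

*Property 3.* Treat the coordinates independently. For a coordinate $i$ of type $\tau$, draw $K_i\in\{0,\dots,l\}$ with $\mathbb EK_i=lp_\tau$ and $\mathbb E\varphi^\tau(K_i)=\hat\varphi^\tau(lp_\tau)$. Set coordinate $i$ to one in a uniformly random set of exactly $K_i$ of the vectors $o_1,\dots,o_l$. Each $o_j$ has law $\mathcal D$, and $\mathbb Ef(\sum_jo_j)=\sum_\tau\nu_\tau=1$. $\square$

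**Proof of Theorem 3.** Take the objects of Lemma 3. Let $E_0$ be the down-closure of the list of decoys. Let $E_1$ be the down-closure of that list followed by $o_1,\dots,o_l$.

For either system, define the oracle as follows. On query $w$, put $w^+=w\vee0$. Take the first listed vector that maximizes $\langle w^+,\cdot\rangle$, and set its coordinates with $w_i\le0$ to zero. This is a valid linear oracle.

The two answers can differ only if some $o_j$ lies in the open halfspace
$$\big\{x:\langle w^+,x\rangle>\max_{g\text{ a decoy}}\langle w^+,g\rangle\big\}.$$
This halfspace contains no decoy. So for a fixed $w$, the answers differ with probability at most $le^{-c'n}$.

Consider an algorithm that makes at most $q$ calls, and fix its random choices. Its run on $E_0$ does not depend on the $o_j$. With probability at least $1-qle^{-c'n}$, its run on $E_1$ is identical. In that event the output is feasible for $E_0$, and has value at most $\rho(\Phi)+2\epsilon$ by monotonicity and Property 1. Hence the expected value on $E_1$ is at most
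$$\rho(\Phi)+2\epsilon+qlWe^{-c'n}.$$
By Property 3, the expected optimum on $E_1$ is at least $1$. The ratio $\rho(\Phi)+3\epsilon$ therefore forces $q\ge\epsilon e^{c'n}/(lW)$. $\square$

**Proof of Theorem 4.** Theorems 1 and 3 together give $\rho_l\ge1/(H_l+1)$.

Let $\lambda^*_r$ be the number of parts of $\lambda$ of size at least $r$. We have $\hat\varphi_r(t)=\min\{1,t/r\}$, so $Q_\lambda(\varphi_r,p)\to r\lambda_r^*/l$ as $p\to0$. An optimal $\mu$ therefore satisfies
$$\mathbb E_\mu\lambda_r^*\ge\rho_l\,l/r\qquad(r\in[l]).\tag{3}$$
Since $\sum_r\lambda_r^*=l$, summing (3) gives $\rho_l\le1/H_l$.

For the exact values, let $l\ge2$, $\zeta=1-1/l$ and $g(k)=1-\zeta^k$. A partition with $k$ parts has $Q_\lambda(\varphi_1,1/l)=g(k)$. For $2\le r\le l$, put
$$\Delta_r=g(l-r+2)-g(l-r+1)=\zeta^{l-r+1}/l.$$
These numbers increase with $r$, and $l-k=\sum_j(\lambda_j-1)$. Hence
$$g(l)-g(k)=\sum_{r=2}^{l-k+1}\Delta_r\ \ge\ \sum_j\sum_{r=2}^{\lambda_j}\Delta_r=\sum_{r=2}^l\lambda_r^*\Delta_r.\tag{4}$$
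Equality holds for partitions of the form $(\lambda_1,1,\dots,1)$. Average (4) over $\mu$, and use (3) together with $\mathbb E_\mu g(k)\ge\rho_l$. This gives
$$\rho_l\le\bar\rho_l:=\frac{1-\zeta^l}{1+\sum_{r=2}^l\zeta^{l-r+1}/r}.$$
For $l=2,3,4,5$, the values of $\bar\rho_l$ are $3/5$, $19/39$, $25/58$ and $573/1445$. In each case $l\bar\rho_l\le2$.

We can therefore choose a random partition $(\lambda_1,1,\dots,1)$ with $\Pr[\lambda_1\ge r]=\bar\rho_l\,l/r$ for $2\le r\le l$. For $r\ge2$, the first block alone gives
$$\mathbb E\varphi_r\Big(\sum_j\lambda_jB_j\Big)\ge p\,\bar\rho_l\,l/r\ge\bar\rho_l\,\hat\varphi_r(lp).$$
For $r=1$, the function $Q_\lambda(\varphi_1,p)=(1-(1-p)^k)/\min\{1,lp\}$ is nonincreasing for $p\le1/l$ and nondecreasing afterwards. At $p=1/l$, equality in (4) shows that its average is
$$g(l)-\bar\rho_l\sum_{r=2}^l\zeta^{l-r+1}/r=\bar\rho_l.$$
Thus $\rho_l\ge\bar\rho_l$ in these four cases. $\square$

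### 2.2 Detailed Proofs in Section 4.2

The construction uses a small family of sequences whose pairs are well spread.

**Lemma 5.** *Let $S$ be a set of size $m\ge2R$. In time polynomial in $m$, one can list at most $m^3$ sequences $\omega=(\omega_1,\dots,\omega_R)$ of distinct members of $S$ with the following property. For a uniformly random listed sequence, each $\omega_j$ is uniform on $S$, and $\Pr[\omega_j=w,\ \omega_k=w']\le8/m^2$ for all $j\ne k$ and $w,w'\in S$.*

*Proof.* Identify $S$ with $\mathbb Z_m$, and take a prime $P$ with $m/2<P\le m$. For $c\in\mathbb Z_m$, $a\in\mathbb Z_P$ and $b\in\mathbb Z_P\setminus\{0\}$, list the sequence $\omega_j=c+((a+bj)\bmod P)$.

The entries are distinct because $R<P\le m$. The shift $c$ makes each entry uniform. Given $c$, the pair $(\omega_j,\omega_k)$ is uniform on $P(P-1)\ge m^2/8$ pairs. $\square$

**Proof of Lemma 4.**

*Construction.* A *cell* is a pair $c=(s,v)\in[D]\times V$. Let
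$$S_c=\{w\in[l]:h(w,s)\text{ is adjacent to }v\},\qquad m_c=|S_c|.$$
For each $s$, every index $w$ lies in exactly $d_U$ of the sets $S_{(s,v)}$. Hence $\sum_cm_c=lDd_U$, and the average size is
$$\bar m=ld_U/|V|=ld_V/|U|.$$
Discard the cells with $m_c<\eta\bar m$. Their total size is at most $\eta lDd_U$. Each remaining cell has $m_c\ge\eta l/|U|\ge2R$, so Lemma 5 supplies a list $\Omega_c$ for $S_c$.

Create a coordinate $(c,\beta,r,\omega)$ for each remaining cell $c$, each $\beta\in\Sigma$, each $r\in[R]$ and each entry $\omega$ of $\Omega_c$. Its profit is
$$\frac{m_c}{r\,|\Omega_c|\,lDd_U}\ \varphi_r.$$
Create a generator $e^{w,\sigma}$ for each $w\in[l]$ and $\sigma\in\Sigma^D$. It has a one at $((s,v),\beta,r,\omega)$ exactly when
$$w\in\{\omega_1,\dots,\omega_r\}\quad\text{and}\quad\pi_{h(w,s),v}(\sigma_s)=\beta.$$
The size bounds follow from $|\Omega_c|\le l^3$.

*Completeness.* Let $A$ satisfy every edge. For each $w$, choose the generator with $\sigma_s=A(h(w,s))$ for all $s$. Every coordinate $((s,v),A(v),r,\omega)$ is covered exactly $r$ times. Summing over the remaining cells, the value is at least
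$$H_R\sum_c\frac{m_c}{lDd_U}\ge(1-\eta)H_R.$$

*Soundness.* Let $z_{w,\sigma}\ge0$ be real coefficients with sum at most $l$. Define
$$X_{s,w,a}=\min\Big\{R,\sum_{\sigma:\,\sigma_s=a}z_{w,\sigma}\Big\},\qquad Z_w=\min\Big\{|\Sigma|R,\sum_\sigma z_{w,\sigma}\Big\}.$$
For $c=(s,v)$ and $w\in S_c$, put
$$Y_{c,\beta,w}=\sum_{a:\,\pi_{h(w,s),v}(a)=\beta}X_{s,w,a}.$$
Then
$$\sum_\beta Y_{c,\beta,w}=\sum_aX_{s,w,a}\le Z_w.\tag{5}$$
All thresholds are at most $R$, so truncation at $R$ does not change which of them are reached. Thus $(c,\beta,r,\omega)$ pays exactly when $\sum_{j\le r}Y_{c,\beta,\omega_j}\ge r$.

Call $(s,u)$ *overloaded* if $Z_s(u)>2l/|U|$. Such a pair has $Z_s(u)\le2(Z_s(u)-l/|U|)$. The spreading property gives
$$\sum_{(s,u)\text{ overloaded}}Z_s(u)\le2\eta lD.\tag{6}$$
Write $Y=Y'+Y''$, where $Y'_{c,\beta,w}$ equals $Y_{c,\beta,w}$ if $(s,h(w,s))$ is overloaded, and is zero otherwise.

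Fix a coordinate, and abbreviate $Y_j=Y_{c,\beta,\omega_j}$. With all indices in $[r]$, we claim that
$$\mathbb 1\Big[\sum_jY_j\ge r\Big]\le\sum_j\mathbb 1[Y_j\ge(1-2\theta)r]+\frac1{\theta r}\sum_jY'_j+\frac2{\theta r^2}\sum_{j\ne k}Y''_jY''_k.\tag{7}$$
Suppose the left side is $1$ and each of the first two terms on the right is less than $1$. Then $T=\sum_jY''_j>(1-\theta)r$, and every $Y''_j<(1-2\theta)r$. Therefore
$$\sum_{j\ne k}Y''_jY''_k=\sum_jY''_j(T-Y''_j)\ge\theta rT\ge\theta r^2/2,$$
which proves (7).

Average (7) over $\omega\in\Omega_c$ using Lemma 5, and multiply by $m_c/r$. The value of the solution is then at most $(I_1+I_2+I_3)/(lDd_U)$, where
$$I_1=\sum_{c,\beta}\sum_{w\in S_c}\sum_{r=1}^R\mathbb 1[Y_{c,\beta,w}\ge(1-2\theta)r],\qquad I_2=\frac{H_R}\theta\sum_{c,\beta}\sum_{w\in S_c}Y'_{c,\beta,w},$$
$$I_3=\frac{16H_R}\theta\sum_{c,\beta}\frac1{m_c}\Big(\sum_{w\in S_c}Y''_{c,\beta,w}\Big)^2,$$
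and $c$ ranges over the remaining cells.

The innermost sum in $I_1$ is at most $Y_{c,\beta,w}/(1-2\theta)$. Each $w$ belongs to at most $Dd_U$ remaining cells. So (5) and (6) give
$$\frac{I_1}{lDd_U}\le\frac1{1-2\theta}\le1+4\theta,\qquad\frac{I_2}{lDd_U}\le\frac{2\eta H_R}\theta.$$

To bound $I_3$, fix $s$. Put $q_u=0$ if $(s,u)$ is overloaded, and otherwise
$$q_u(a)=\frac{|U|}{2l}\sum_{w:\,h(w,s)=u}X_{s,w,a}.$$
Also put
$$\psi_v(\beta)=\frac1{d_V}\sum_{u\text{ adjacent to }v}\ \sum_{a:\,\pi_{uv}(a)=\beta}q_u(a).$$
By (5), each $q_u$ has total mass at most $1$, and hence so does each $\psi_v$. Moreover,
$$\sum_{w\in S_{(s,v)}}Y''_{(s,v),\beta,w}=2\bar m\,\psi_v(\beta).$$

Label all vertices independently according to $q_u$ and $\psi_v$, assigning the missing probability arbitrarily. The expected fraction of satisfied edges is at least $\frac1{|V|}\sum_{v,\beta}\psi_v(\beta)^2$. This quantity is therefore at most $\eta^2$. Using $m_c\ge\eta\bar m$ and $\bar m|V|=ld_U$, and summing over $s$, we obtain
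$$\frac{I_3}{lDd_U}\le\frac{16H_R}{\theta\,\eta\bar m}\cdot\frac{D\cdot4\bar m^2\cdot|V|\eta^2}{lDd_U}=\frac{64\eta H_R}\theta.$$
The total value is at most $1+4\theta+66\theta^2H_R\le1+70\theta$. $\square$

To prove Theorem 5, we use two published results.

**Fact 1** (Arora et al., 1998; Raz, 1998; in the regular form of Feige, 1998). *There is a constant $c_0>0$ with the following property. For every $t\ge1$, a 3SAT formula of size $N$ can be transformed in time $N^{O(t)}$ into a label cover instance with $|\Sigma|=7^t$. Its value is $1$ if the formula is satisfiable, and at most $2^{-c_0t}$ otherwise.*

**Fact 2** (strong extractors; Guruswami et al., 2009). *There is a constant $C\ge1$ with the following property. Let $0<\eta'<1/2$ and $k=\lceil C(m+\log_2(L/\eta'))\rceil\le L$. There is an efficiently computable map $\mathrm{Ext}:\{0,1\}^L\times[D]\to\{0,1\}^m$ with $D=(L/\eta')^{O(1)}$ such that, for every random $w$ whose point probabilities are at most $2^{-k}$, the total variation distance of $\mathrm{Ext}(w,s)$ from uniform, averaged over $s\in[D]$, is at most $\eta'$.*

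**Proof of Theorem 5.** The two values in Lemma 4 differ by the factor
$$\frac{(1-\theta^3)H_R}{1+70\theta}\ge(1-71\theta)H_R\ge H_R-71.\tag{8}$$

To verify Definition 4, we may increase $Z$ until its sum is $l$, since $M\ge1$. Then $Z/l$ is the law of a random index $w$ whose point probabilities are at most $M/l$. The condition says that the total variation distance of $h(w,s)$ from uniform on $U$, averaged over $s$, is at most $\eta$.

*(a)* Fix any constant $R$, and let $\theta=\min\{1/4,1/H_R\}$ and $\eta=\theta^3$. Apply Fact 1 with a constant $t$ such that $2^{-c_0t}\le\eta^2$. By taking disjoint copies, we may assume $|U|\ge2R/\eta$.

Put $M=|\Sigma|R$, and take a constant integer $D\ge\max\{2,\eta^{-2}\ln M\}$. Identify $[l]$ with $U^D$, and set $h(w,s)=w_s$. Then $2R|U|\le\eta l$.

A random $w$ as above has relative entropy at most $\ln M$ with respect to the uniform distribution. The uniform distribution is a product, so the relative entropies of the $D$ marginals sum to at most $\ln M$. By the inequalities of Pinsker and Jensen, their average distance from uniform is at most $\sqrt{\ln M/(2D)}\le\eta$.

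Hence $h$ is spreading, and Lemma 4 gives a polynomial-time reduction. By (8), its gap exceeds any given constant when $R$ is large.

*(b)* For a formula of large size $N$, put
$$L=\lceil(\log_2N)^{2/\epsilon}\rceil,\qquad l=2^L,\qquad\theta=1/L,\qquad\eta=L^{-3}.$$
Apply Fact 1 with $t=O(\log L)$ such that $2^{-c_0t}\le\eta^2$. Then $|\Sigma|=L^{O(1)}$ and
$$\log(|U||V|)=O(\log N\log L)=o(L^\epsilon).$$
Apply Fact 2 with $\eta'=\eta/2$ and $m=\lceil\log_2(2|U|/\eta)\rceil$. This gives $m\le k=o(L^\epsilon)$ and $D=L^{O(1)}$.

Let $h$ be the output of Ext reduced modulo $|U|$. The reduction adds at most $|U|2^{-m}\le\eta/2$ to the distance from uniform. Set
$$R=\lfloor l/(2^k|\Sigma|)\rfloor.$$
Since $|\Sigma|R/l\le2^{-k}$, the map $h$ is $(|\Sigma|R,\eta)$-spreading. Also $2R|U|\le2|U|\,l\,2^{-m}\le\eta l$, and $H_R\le1+\ln l\le L$. So Lemma 4 applies.

We have $H_R\ge\ln(R+1)\ge\ln l-o(L^\epsilon)$. By (8), the gap exceeds $\ln l-(\ln l)^\epsilon$ for large $N$. The instance is built in time $2^{L^{O(1)}}$, which is quasi-polynomial in $N$. An algorithm with the stated ratio would therefore put 3SAT in QP.

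*(c)* Use the instances of (b) with $\epsilon=1/2$. Maximize $F(x)=f(lx)$ over the convex hull of the generators, where $\varphi_r(t)=\mathbb 1[t\ge r]$ for real $t$. The function $F$ is monotone and separable, so $\alpha=1$.

Lemma 4 allows real coefficients, so the same gap holds. For large $N$, we have $n\le D|V||\Sigma|Rl^3\le l^5$. The gap therefore exceeds $\frac56\ln l\ge\frac16\ln n$, and the ratio $6/\ln n$ would put 3SAT in QP. $\square$
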